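# The Resolution Limit of Parameter Estimation via $K$-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo and Duarte proposed to estimate $K$ parameters by $K$-median clustering of a matched-filter output, that is, by its best $K$-sparse approximation in earth mover's distance (EMD). We determine how much parameter separation the exact minimizer needs in the worst case, for $K\ge3$, noiseless uncompressed observations, and a continuous parameter range. For nonnegative amplitudes and any even, nonnegative, integrable correlation function on $\mathbb R^d$ with mass near the origin, we find the dependence on $K$ and on the dynamic range $r$ up to constant factors. At a fixed accuracy, the required separation is bounded in $K$ if and only if the correlation function has a finite weak moment of order $d+1$. On the line, for bounded, decaying, integrable correlation functions and $r\ge12$, no threshold brings the separation below a constant multiple of $r$ main-lobe widths. The previously stated conditions, which can be logarithmic in $r$, therefore do not suffice. For frequency estimation from $N$ samples, with frequencies in the middle half of the band and separations up to a small multiple of $N/K$, the required separation is of order $rKN/\log N$ Fourier bins without thresholding and $r^2+r\log K$ bins with the best threshold.

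**Keywords:** parameter estimation; $K$-median clustering; earth mover's distance; minimum separation; lower bounds

## 1. Introduction

In time delay and frequency estimation, correlating a signal with a parametric dictionary produces a *proxy*: a sum of $K$ shifted copies of a correlation function, one for each unknown parameter. Mo and Duarte [1] treat the magnitude of the proxy as a mass distribution and estimate the parameters by its $K$-median centroids. These form the support of its EMD-optimal $K$-sparse approximation [2]. Their two performance theorems give separations under which the estimates should be accurate, without and with a thresholding step. For an exponential correlation function, both separations are logarithmic in the dynamic range.

This paper asks what the best possible theorems of this kind are. The proofs in [1] start from centroids that are already close to distinct parameters, and bound how far interference moves them. But a minimizer also decides *where* to spend its centroids. It can merge two weak components and use the spare centroid to split a strong one. It can also send that centroid to a region that contains no parameter, where the tails of many components add up. We show that interference, splitting and tail accumulation together determine the resolution of the method.

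### 1.1 Prior Work

Recovery by $K$-median clustering has been studied mainly for clusters supported on disjoint balls [3, 4]. Del Pia and Ma [4] give a sufficient separation that grows linearly with the imbalance of the cluster weights. Li and Cao [5] show that linear growth is the correct order in the worst case for two collinear clusters of bounded radius. Thus the linear cost of imbalance is known for bounded clusters. These models have no tails, no oscillation and no threshold.

For $K$-means, Qian, Zhang and Chen [6] describe local minima in terms of split and merged clusters. Blanchard, Jaffe and Zhivotovskiy [7] show that the heavy tail of a single distribution can draw a center to infinity. We know of no earlier two-sided bound on the separation for general correlation functions, and no earlier appearance of the moment of order $d+1$ in this problem.

Our proofs compare the gain from adding a centroid with the cost of deleting one. This idea is standard in the analysis of local search and of stable instances [8, 9].

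### 1.2 Contribution

All results concern exact $K$-median minimizers, with $K\ge3$ and without noise, compression or discretization.

First, in the nonnegative model analyzed in [1], we bound the required separation from above and below by explicit functionals of the tail of the correlation function. The bounds hold in every dimension. They match in $K$ and $r$ for every even integrable correlation function with mass near the origin. For radially nonincreasing functions they also match in the accuracy, up to a constant factor in one argument.

Second, we prove on the line that waveform design and thresholding, the two remedies proposed in [1], cannot remove the linear dependence on $r$. The bound holds for every bounded, decaying, integrable correlation function, real or complex, even if the threshold is chosen with knowledge of the signal.

Third, we treat frequency estimation with complex amplitudes, where the correlation decays too slowly for the first two results to apply. For frequencies in the middle half of the band and separations up to a small multiple of $N/K$, we obtain matching bounds with and without thresholding.

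### 1.3 Organization

Section 2 fixes the model. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs of the lemmas and theorems are in the appendices.

## 2. Background

### 2.1 Signals and Proxies

As in [1], clustering uses the Manhattan norm, which we write as $|x|=\sum_k|x^{(k)}|$ for $x\in\mathbb R^d$. Closed balls in this norm are written $B(x,R)$, and $e_1$ is the first coordinate vector.

A signal has parameters $\theta=\{\theta_1,\dots,\theta_K\}$ and amplitudes with $1\le|c_i|\le r$. Given a correlation function $\kappa$ with modulus $\lambda=|\kappa|$, the magnitude of the proxy is
$$w(\omega)=\Big|\sum_{i=1}^Kc_i\,\kappa(\omega-\theta_i)\Big|.$$
The *nonnegative model* is the case $\kappa=\lambda$ and $c_i>0$. Thresholding at level $t\ge0$ replaces $w$ by $w_t=w\,\mathbf 1\{w>t\}$.

The parameter range $\Theta$ is a product of compact intervals. A signal is *$\zeta$-separated* if its parameters have pairwise distances at least $\zeta$ and $B(\theta_i,\zeta)\subset\Theta$ for all $i$. Thus $\zeta$ bounds both the minimum separation and the off-bound distance of [1].

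### 2.2 $K$-Median Clustering

Let $\mu$ be the measure on $\Theta$ with density $w$ or $w_t$. A *$K$-median* is a set $Q$ of at most $K$ points that minimizes
$$J(Q)=\int\operatorname{dist}(\omega,Q)\,d\mu(\omega).$$
If $\mu=0$, we agree that there is no $K$-median. The *cells* of $Q$ partition $\Theta$ by nearest centroid, with ties broken by a fixed order. The *gain* of a point $z$ is $J(Q)-J(Q\cup\{z\})$.

A $K$-median is a fixed point of the Lloyd iteration in [1, Algorithm 1]. Any guarantee for all outputs of that algorithm must therefore cover it. On a one-dimensional grid, a $K$-median can be computed in polynomial time [10].

We say that $Q$ *resolves* a $\zeta$-separated signal if every $\theta_i$ has a centroid $q_i\in Q$ within distance $\zeta/8$. In that case $Q=\{q_1,\dots,q_K\}$, and $V_i$ denotes the cell of $q_i$. We say that $Q$ is *$\sigma$-accurate* if every $\theta_i$ has a centroid within distance $\sigma$.

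The *resolution* $\zeta^*=\zeta^*(\lambda,K,r,\sigma)$ is the infimum of all $\zeta\ge8\sigma$ for which every $K$-median of every $\zeta$-separated signal is $\sigma$-accurate, in the nonnegative model with no threshold. It may be infinite.

## 3. Resolution of Clustering Methods

### 3.1 Exchanging Centroids

We begin with three elementary facts.

**Lemma 1.** *Suppose that $Q$ resolves a $\zeta$-separated signal.*

*(a) If $\omega\in V_i$ and $j\ne i$, then $|\omega-\theta_j|\ge|\theta_i-\theta_j|/4$. Hence $V_i$ contains every point at distance less than $\zeta/4$ from $\theta_i$.*

*(b) If $Q$ is a $K$-median and $j\ne i$, the gain of every point is at most $|q_i-q_j|\,\mu(V_i)$. In particular, $\mu(V_i)>0$.*

*(c) If $Q$ is a $K$-median, then $\int_{V_i}\operatorname{sign}(\omega^{(k)}-q_i^{(k)})\,d\mu=0$ for all $i$ and $k$.*

Most of our lower bounds come from violating (b). The upper bounds come from the following converse.

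**Lemma 2.** *For a $\zeta$-separated signal, let $\mu_1,\dots,\mu_K$ be measures with $\mu\le\sum_i\mu_i$, and put*
$$m=\min_i\mu\big(B(\theta_i,\zeta/32)\big),\qquad G=\sup_{q\in\mathbb R^d}\ \operatorname{dist}(q,\theta)\sum_{i=1}^K\mu_i\big\{\omega:|\omega-\theta_i|>|q-\theta_i|/4\big\}.$$
*If $m\zeta>48G$, then every $K$-median resolves the signal.*

The criterion involves the gain of one centroid, and not the total cost $J$. This is what allows bounds that do not grow with $K$.

### 3.2 Performance Analysis

Normalize $\lambda$ to be a probability density, assume that it is even, and let $Z$ have this density. Put
$$T(R)=\mathbb P(|Z|>R),\qquad p=\min_k\mathbb P\big(|Z^{(k)}|\le\sigma/d\big).$$
For $d=1$, $p$ is the quantity $\Lambda(\sigma)/\Lambda(0)-1$ of [1]. Define the *allocation scale*
$$A=\sup_{R>0}R\,\varphi\big(rT(R)\big),\qquad\varphi(u)=\max\Big\{u,\ \min\big\{Ku,\ u^{1/(d+1)}\big\}\Big\},$$
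and the *displacement scale*
$$D(y)=\inf\{s>0:I(s)\le y\},\qquad I(s)=r\sum_{j=1}^KT\big(j^{1/d}s\big).$$

**Theorem 1.** *Let $d\ge1$, $K\ge3$, $r\ge1$ and $\sigma>0$. Let $\lambda$ be an even probability density with $p>0$.*

*(a) We have $\zeta^*\le\max\{8\sigma,\ 3072A,\ 12D(p/2)\}$. Any larger separation also guarantees $\sigma$-accuracy for complex amplitudes and any complex $\kappa$ with $|\kappa|=\lambda$.*

*(b) We have $\zeta^*\ge A/(144d^2)$. More precisely, for each $0<\zeta<A/(144d^2)$ there is a $\zeta$-separated signal in the nonnegative model that no $K$-median resolves, on any sufficiently large range.*

*(c) If $\lambda$ is a nonincreasing function of the Euclidean norm, then $\zeta^*\ge D(C_dp)/C_d$, where $C_d$ depends only on $d$.*

The form of $A$ has a simple explanation. About $\min\{K,(1+R/\zeta)^d\}$ strong components fit in a ball of radius $R$. A centroid placed at distance about $R$ from them gains about $R\,rT(R)$ from each, while merging two weak components costs about $\zeta$. The scale $A$ is the separation at which the best such trade breaks even. Part (a) says that no other arrangement is worse by more than a constant factor.

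**Corollary 1.** *Fix $\lambda$ and $\sigma$ as in Theorem 1. Then $\zeta^*\asymp A$, with constants independent of $K\ge3$ and $r\ge1$. For each fixed $r$,*
$$\sup_{K\ge3}\zeta^*<\infty\quad\Longleftrightarrow\quad\sup_{R>0}R^{d+1}T(R)<\infty.$$

The $K$-median cost is a first moment, so one might expect a finite first moment of $\lambda$ to be enough. For fixed $K$ it is. Uniformly in $K$, the accumulation of tails costs $d$ further moments.

### 3.3 Effect of Thresholding

Thresholding can remove tails, but it cannot prevent the main lobe of a strong component from being split.

**Theorem 2.** *Let $d=1$, $K\ge3$ and $r\ge12$. Let $\kappa$ be a real or complex function whose modulus $\lambda$ is integrable, tends to zero at infinity, and has supremum $1$. Let $W$ be the length of the set $\{\lambda>1/2\}$. For every $0<\zeta\le rW/2500$ there is a $\zeta$-separated signal such that, on any sufficiently large range and for every $t\ge0$, no $K$-median of $w_t$ resolves it.*

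The same signal defeats all thresholds, so the bound also applies to thresholds computed from the data.

### 3.4 Frequency Estimation

Let $\psi(\theta)[n]=N^{-1/2}e^{2\pi\mathrm i\theta n/N}$ for $0\le n<N$, and let $x=\sum_ic_i\psi(\theta_i)$ with complex amplitudes, $1\le|c_i|\le r$. Following [1], we cluster $w(\omega)=|\psi(\omega)^Hx|$ on $\Theta=[0,N]$. One unit of $\omega$ is one Fourier bin. To exclude wrap-around effects, all frequencies are taken in $[N/4,3N/4]$.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds whenever $K\ge3$, $r\ge1$ and $C\le\zeta\le N/(CK)$.*

*(a) Without thresholding, if $\zeta\ge CrKN/\log N$, every $K$-median of every $\zeta$-separated signal resolves it. If $\zeta\le rKN/(C\log N)$, there is a $\zeta$-separated signal that no $K$-median resolves.*

*(b) If $\zeta\ge C(r^2+r\log K)$, then for every $\zeta$-separated signal, every $K$-median of $w_{1/2}$ resolves it and satisfies*
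$$\max_i|q_i-\theta_i|=O\big(\sqrt{r\log K/\zeta}\big).$$
*If $\zeta\le(r^2+r\log K)/C$, there is a $\zeta$-separated signal such that, for every $t\ge0$, no $K$-median of $w_t$ resolves it.*

In particular, once $K\ge\sqrt{\log N}$ and $N\ge C^2K$, unthresholded clustering can miss one of $K$ sinusoids of equal magnitude at separation $N/(CK)$. This is a constant fraction of the largest possible separation. By comparison, total variation minimization recovers noiseless signals at a separation of a few bins, for all amplitudes [11].

## 4. Examples

### 4.1 Exponential Correlation

For $\lambda(\omega)\propto e^{-a|\omega|}$ on the line, $A\asymp r/a$ and $re^{-as}\le I(s)\le r/(e^{as}-1)$. Theorem 1 gives
$$\zeta^*\asymp\sigma+\frac{r+\log(1/p)}a$$
with absolute constants. The condition in [1, Theorem 2] is of order $\sigma+a^{-1}\log(Kr/p)$. So the dependence on $K$ can be removed, and the dependence on $p$ is sharp, but $\log r$ must be replaced by $r$.

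For a concrete case, take $\lambda(\omega)=e^{-|\omega|}$, $K=3$, $r=10^7$ and $\sigma=\log(2r)$, on a large range. Theorem 2 of [1], and Theorem 3 of [1] with $t=1$, each ask for a separation below $70$ and state a total error below $51$. Our Theorem 2 applies with $W=2\log2$ and $\zeta=5000$. It gives a signal on which every $K$-median, at every threshold, misses a parameter by more than $625$. Those two theorems thus need a hypothesis on the initial centroids, and they do not hold for the EMD-optimal approximation.

### 4.2 Polynomial Decay

Suppose that $T(R)\asymp(1+R)^{-\beta}$. If $\beta<1$, then $A=\infty$. If $\beta\ge1$, radii $R\le1$ contribute $O(r)$ to $A$. For $R\ge1$, substitute $u=rR^{-\beta}$. The function $(r/u)^{1/\beta}\varphi(u)$ is piecewise a power of $u$, and it attains its maximum at one of $u=K^{-(d+1)/d}$, $1$, $r$. Hence, for fixed $\sigma$ with $p>0$,
$$\zeta^*\asymp r+\big(rK^{(d+1-\beta)/d}\big)^{1/\beta}.$$
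On the line, the orders compare as follows.

| Tail $T(R)$ | Separation in [1, Theorem 2] | Resolution $\zeta^*$ |
|---|---|---|
| $e^{-R}$ | $\log(Kr)$ | $r$ |
| $R^{-\beta}$, $\beta\ge2$ | $(Kr)^{1/\beta}$ | $r$ |
| $R^{-\beta}$, $1<\beta<2$ | $(Kr)^{1/\beta}$ | $r+(rK^{2-\beta})^{1/\beta}$ |
| $R^{-1}$, as for $\operatorname{sinc}^2$ | $Kr$ | $Kr$ |
| $R^{-\beta}$, $\beta<1$ | $(Kr)^{1/\beta}$ | $\infty$ |

The critical case $\beta=2$ has a practical meaning. The Hann window has sidelobes of order $|\omega|^{-3}$, uniformly in $N$ for $|\omega|\le3N/4$. Apply Theorem 1(a) to its correlation function truncated to this interval. In the setting of Section 3.4, a Hann taper then gives accuracy of one bin at separation $O(r)$, for every $K$ and with no threshold. For large $r$ or $K$, this is better than any threshold can achieve without a taper.

## 5. Discussion and Conclusions

In the nonnegative model, the resolution of EMD-optimal parameter estimation is governed by two scales. The displacement scale sharpens the interference condition of [1]. The allocation scale is absent from that analysis, and it dominates at any fixed accuracy. For waveform design on the line, sidelobes of order $|\omega|^{-3}$ already give the best dependence on $K$ and $r$.

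Our lower bounds concern a single clustering of the proxy, which is the subject of the performance theorems in [1]. They do not cover the clustering subspace pursuit of [1, Algorithm 2], which subtracts estimated components and clusters again. We have not determined the resolution of that iteration, or the additional cost of noise and compression.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** (a) Put $\rho=|\theta_i-\theta_j|\ge\zeta$, so that $|q_i-q_j|\ge3\rho/4$. If $\omega\in V_i$, then $|\omega-q_j|\ge3\rho/8$, and therefore $|\omega-\theta_j|\ge\rho/4$.

(b) Add $z$ and then delete $q_i$. The deletion raises distances only on $V_i$, and by at most $|q_i-q_j|$. The resulting set cannot cost less than $Q$, which proves the bound. Since $\mu$ is nonzero and has a density, some point has positive gain, so $\mu(V_i)>0$.

(c) The point $q_i$ minimizes $q\mapsto\int_{V_i}|\omega-q|\,d\mu$. Each of its coordinates is therefore a median of an atomless measure. ∎

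**Lemma 2.** Let $Q$ be a $K$-median. Call an index $i$

- *missed* if $B(\theta_i,\zeta/8)$ contains no centroid;
- *crowded* if it is not missed and $B(\theta_i,\zeta/4)$ contains at least two centroids;
- *plain* otherwise.

Let $a$ indices be missed and $b$ crowded. The balls $B(\theta_i,\zeta/4)$ are disjoint, so $(K-a-b)+2b\le K$. Hence $b\le a$.

For plain $i$, let $q_i'$ be the centroid in $B(\theta_i,\zeta/8)$. For other $i$, let $q_i'=\theta_i$. Put $Q'=\{q_1',\dots,q_K'\}$. Then $Q\setminus Q'$ has at most $a+b\le2a$ points.

If $i$ is missed, adding $\theta_i$ lowers the distance of each point of $B(\theta_i,\zeta/32)$ by at least $\zeta/16$. Thus
$$J(Q)-J(Q\cup Q')\ge am\zeta/16.$$

Now let $q\in Q\setminus Q'$. By construction, $|q_i'-\theta_i|\le|q-\theta_i|/2$ for every $i$. Consequently $\operatorname{dist}(q,Q')\le\frac32\operatorname{dist}(q,\theta)$. If $\omega$ is strictly closer to $q$ than to $Q'$, then for every $i$,
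$$|q-\theta_i|-|\omega-\theta_i|\le|\omega-q|<|\omega-q_i'|\le|\omega-\theta_i|+|q-\theta_i|/2.$$
So $|\omega-\theta_i|>|q-\theta_i|/4$ for every $i$. Adding $q$ to $Q'$ lowers the distance of such a point by at most $\operatorname{dist}(q,Q')$, and hence lowers the cost by at most $3G/2$. The gain from adding several points is at most the sum of their separate gains. Therefore
$$J(Q')-J(Q\cup Q')\le3aG.$$
Since $J(Q)\le J(Q')$, we get $am\zeta\le48aG$. The hypothesis forces $a=0$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

By comparing volumes, a ball of radius $\rho$ contains at most $(1+2\rho/\zeta)^d$ parameters. List the parameters by distance from a given $\theta_i$, starting with $\theta_i$ itself. It follows that
$$\text{for } j\ge2,\text{ the $j$-th parameter is at distance at least } j^{1/d}\zeta/3.\tag{B.1}$$
The definition of $A$ gives
$$rT(R)\le\frac AR,\qquad rT(R)\le\frac A{KR}+\Big(\frac AR\Big)^{d+1}.\tag{B.2}$$
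Summing the second bound and using $\sum_jj^{-1-1/d}\le d+1$, we obtain
$$I(s)\le(d+2)A/s\qquad\text{for } s\ge A.\tag{B.3}$$

### B.1 Part (a)

Let $\zeta$ exceed the stated maximum, so that $I(\zeta/12)\le p/2$. We use only the inequalities
$$\big|w(\omega)-|c_i|\lambda(\omega-\theta_i)\big|\le\sum_{j\ne i}|c_j|\lambda(\omega-\theta_j),$$
which also hold in the complex case. Let $\mu_i$ have density $|c_i|\lambda(\cdot-\theta_i)$.

*Bound on $G$.* Fix $q$ with $h=\operatorname{dist}(q,\theta)>0$, and put $\rho_i=|q-\theta_i|$. We must bound $h\sum_irT(\rho_i/4)$. By (B.2), a nearest parameter contributes at most $4A$. All the others satisfy $\rho_i\ge h':=\max\{h,\zeta/2\}$, and for them we use the second bound in (B.2).

The terms $4Ah/(K\rho_i)$ sum to at most $4A$. For $k\ge0$, at most $(6\cdot2^kh'/\zeta)^d$ indices satisfy $2^kh'\le\rho_i<2^{k+1}h'$. So the remaining terms sum to at most
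$$h\sum_{k\ge0}\Big(\frac{6\cdot2^kh'}\zeta\Big)^d\Big(\frac{4A}{2^kh'}\Big)^{d+1}\le8A\Big(\frac{24A}\zeta\Big)^d\le8A.$$
Hence $G\le16A$.

*Bound on $m$.* Let $E_i$ be the set of $\omega$ with $|\omega-\theta_j|\ge|\theta_i-\theta_j|/4$ for all $j\ne i$. By (B.1),
$$\sum_{j\ne i}\mu_j(E_i)\le r\sum_{j=2}^KT\big(j^{1/d}\zeta/12\big)\le\frac12.\tag{B.4}$$
The ball $B(\theta_i,\zeta/32)$ lies in $E_i$, and $T(\zeta/32)\le1/4$ by (B.2). Thus $m\ge1/4$, and $m\zeta>768A\ge48G$. By Lemma 2, every $K$-median resolves the signal.

*Accuracy.* By Lemma 1(a), the cell $V_i$ lies in $E_i$ and contains the open ball of radius $\zeta/4$ about $\theta_i$. Together with (B.4), this gives
$$\int_{\mathbb R^d}\big|w\mathbf 1_{V_i}-|c_i|\lambda(\cdot-\theta_i)\big|\le I(\zeta/12)\le p/2.$$
Put $u=q_i-\theta_i$. Since $\lambda$ is even, the integral of $\operatorname{sign}(\omega^{(k)}-q_i^{(k)})$ against $\mu_i$ has absolute value $|c_i|\,\mathbb P(|Z^{(k)}|\le|u^{(k)}|)$. By Lemma 1(c), this is at most $p/2<p$. Hence $|u^{(k)}|<\sigma/d$ for every $k$, and $|u|<\sigma$. ∎

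### B.2 Part (b)

Choose $R$ with $\zeta<R\varphi(u)/(144d^2)$, where $u=rT(R)$, and put $\ell=R/d$. By evenness and a union bound, some coordinate, say the first, satisfies $\mathbb P(Z^{(1)}>\ell)\ge T(R)/(2d)$. For large $L$, the set $U=\{x:x^{(1)}>\ell,\ |x|\le L/8\}$ therefore has probability at least $T(R)/(4d)$.

The signal consists of the following groups:

- a cluster of $n$ components of amplitude $r$ in $B(0,\ell/8)$, where $1\le n\le K-2$ is chosen below;
- a pair of unit components at distance $\zeta$;
- $K-n-2$ single unit components.

The groups are at distance at least $L$ from one another, the cluster contains the origin, and $\Theta\supset B(0,L)$.

Suppose that a $K$-median $Q$ resolves the signal. By Lemma 1(a), the cell of a member of the pair has mass at most $2+rKT(L/4)$. This is at most $12/5$ for large $L$. The two centroids of the pair are within $5\zeta/4$ of each other. So, by Lemma 1(b), no point has gain above $3\zeta$. We now exhibit one that does. For large $L$, the nearest centroid to any point of $B(0,L/4)$ belongs to the cluster.

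*Case 1: $\varphi(u)=u$.* Take $n=1$, and let $q$ be the centroid near the origin. If $q^{(1)}\le0$, the point $q+\ell e_1$ lowers the distance of every point of $U$ by $\ell$. Otherwise $q-\ell e_1$ does the same on $-U$. The gain is at least $\ell u/(4d)=Ru/(4d^2)>3\zeta$.

*Case 2: $\varphi(u)>u$.* Then $u<1$ and $\varphi(u)=\min\{Ku,u^{1/(d+1)}\}<1$, so $\zeta<\ell$. Put $\xi=R/(8d^2\zeta)$. The cube $[0,\ell/(8d)]^d$ contains at least $\lceil\xi^d\rceil$ points of $\zeta\mathbb Z^d$. Place the cluster on $n=\min\{K-2,\lceil\xi^d\rceil\}$ of them. Its centroids lie in $B(0,\ell/4)$.

Let $z=(\ell/2)e_1$. If $\theta_i$ is in the cluster and $\omega\in\theta_i+U$, then $\omega^{(1)}>\ell/2$. Hence
$$|\omega-z|=|\omega|-\ell/2,\qquad\operatorname{dist}(\omega,Q)\ge|\omega|-\ell/4.$$
Summing over the cluster, the gain of $z$ is at least $nRu/(16d^2)$. If $n=K-2\ge K/3$, this is at least $KRu/(48d^2)>3\zeta$. Otherwise it is at least $\xi^{d+1}u\zeta/2$, which exceeds $3\zeta$ because $\xi u^{1/(d+1)}>18$.

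So no $K$-median resolves the signal. For $\zeta\ge8\sigma$, a $\sigma$-accurate set would resolve it. This gives the bound on $\zeta^*$. ∎

### B.3 Part (c)

We may assume that $\zeta^*<\infty$. Put $\zeta=3456d^2\zeta^*$. Then $\zeta>\zeta^*\ge8\sigma$, and $\zeta\ge24A$ by part (b). We compare the $K$-medians of one signal on two ranges.

Write $x=(x^{(1)},x')$. Let $\theta_1=0$ have amplitude $1$. Let $\theta_2,\dots,\theta_K$ have amplitude $r$ and be the first $K-1$ points, in order of increasing norm, of
$$\{x\in\zeta\mathbb Z^d:x^{(1)}\ge\zeta+|x'|\}.$$
For each integer $n\ge1$, this set contains the $n^d$ points of $\zeta\big(\{dn,\dots,dn+n-1\}\times\{0,\dots,n-1\}^{d-1}\big)$, all of norm at most $2dn\zeta$. With (B.1), it follows that for $j\ge2$,
$$j^{1/d}\zeta/3\le|\theta_j|\le4dj^{1/d}\zeta,\qquad\theta_j^{(1)}\ge\max\{\zeta,|\theta_j|/2\}.\tag{B.5}$$

For large $L$, consider $\Theta=[-\zeta,L]\times[-L,L]^{d-1}$ and $\Theta'=[-L,L]^d$. Let $J,J'$ be their costs and $Q,Q'$ their $K$-medians. Both sets are $\sigma$-accurate. Put $H=\Theta'\setminus\Theta$ and $M=\int_Hw$.

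For $\omega\in H$ and $j\ge2$,
$$|\omega-\theta_j|\ge|\omega|+\theta_j^{(1)}-|\theta_j'|\ge|\omega|+\zeta.$$
Thus $q_1'$ is the nearest point of $Q'$ throughout $H$. Since $|q_1-q_1'|\le2\sigma$ and $J(Q')\ge J(Q)$,
$$J'(Q')\ge J(Q)+\int_H|\omega-q_1|\,w-2\sigma M.$$
Let $\widetilde Q$ be $Q$ with $q_1$ replaced by $q_1-3\sigma e_1$. Then
$$J'(Q')\le J'(\widetilde Q)\le J(\widetilde Q)+\int_H|\omega-q_1|\,w-3\sigma M.$$
Hence $\sigma M\le J(\widetilde Q)-J(Q)$. Moving $q_1$ in this way raises its distance to $\omega$ by at most
$$3\sigma\operatorname{sign}(\omega^{(1)}-q_1^{(1)})+6\sigma\,\mathbf 1\{|\omega^{(1)}|\le4\sigma\}.$$
Integrate this over $V_1$ and apply Lemma 1(c). The result is
$$M\le6\int_{|\omega^{(1)}|\le4\sigma}w.\tag{B.6}$$

All coordinates of $Z$ have the same even density $g$, which is nonincreasing on $(0,\infty)$. The component at the origin therefore contributes at most $4dp$ to the integral in (B.6). We also have $g(x)\le T(x/2)/x$ for $x>0$. By (B.5) and (B.3), the other components contribute at most
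$$8\sigma r\sum_{j\ge2}g\big(\theta_j^{(1)}/2\big)\le\frac{16\sigma}\zeta I(\zeta/24)\le16(d+2)\frac\sigma\zeta.$$
Since $T(\zeta)\le1/2$, monotonicity of $g$ gives $p\ge\sigma/(2d\zeta)$. Thus $M=O_d(p)$.

On the other hand, $\mathbb P(Z^{(1)}<-x)\ge T(dx)/(2d)$. Using (B.5),
$$\lim_{L\to\infty}M\ge\frac r{2d}\sum_{j=2}^KT\big(5d^2j^{1/d}\zeta\big)\ge\frac1{4d}I(10d^2\zeta).$$
So $I(10d^2\zeta)\le C_dp$ for a sufficiently large $C_d$, and $D(C_dp)\le10d^2\zeta\le C_d\zeta^*$. ∎

### B.4 Corollary 1

By (B.3), $D(p/2)\le2(d+2)A/p$. Also $A\ge\sup_RRT(R)>0$, so $\sigma=O(A)$ uniformly in $K$ and $r$. Parts (a) and (b) now give $\zeta^*\asymp A$.

As $K\to\infty$, $A$ increases to $\sup_RR\max\{rT(R),(rT(R))^{1/(d+1)}\}$. Since $T\le1$, this is finite exactly when $R^{d+1}T(R)$ is bounded. ∎

## Appendix C. Proof of Theorem 2

Use the signal of Appendix B.2 with $n=1$. It has a component of amplitude $r$ at the origin, a unit pair at distance $\zeta$, and $K-3$ single unit components, with these groups at distance at least $L$ from one another. Below, $o(1)$ refers to $L\to\infty$, uniformly in $t$, in the centroids, and in $\Theta\supset[-L,L]$.

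Suppose that a $K$-median of $w_t$ resolves the signal. On each cell, let $e$ be the sum of the moduli of the components that belong to other groups. By Lemma 1(a), both the supremum and the integral of $e$ on that cell are $o(1)$.

Let $V$ be the cell of a member of the pair. There $w\le f_1+f_2+e<3$, where $f_1,f_2$ are translates of $\lambda$. Since $\mu(V)>0$ by Lemma 1(b), we must have $t<3$. Put
$$m_t=\int\lambda\,\mathbf 1\{\lambda>2t/r\}.$$
Since $r\ge12$, we have $2t/r\le\min\{1/2,t/3\}$. In particular, $m_t\ge W/2$.

Where $w>t$, the largest of $f_1,f_2,e$ exceeds $t/3$ and is at least $w/3$. Thus, on $V$,
$$w_t\le3f_1\mathbf 1\{f_1>t/3\}+3f_2\mathbf 1\{f_2>t/3\}+3e.$$
So $\mu(V)\le6m_t+o(1)\le7m_t$. By Lemma 1(b), no point has gain above $35m_t\zeta/4$.

Now let $V_0$ be the cell of the strong component, and let $q$ be its centroid. By Lemma 1(a), $V_0\supset(-L/4,L/4)$. At points of $V_0$ with $\lambda>2t/r$, we have $w_t\ge r\lambda-2e$. Indeed, this is trivial if $e\ge r\lambda/2$, and otherwise $w\ge r\lambda-e>t$. Consequently
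$$M:=\mu(V_0)\ge rm_t-o(1)\ge rm_t/2.$$

On $V_0$ the density is at most $2r$. Put $\delta=M/(8r)$. The part of $V_0$ within distance $\delta$ of $q$ has mass at most $M/2$, so mass at least $M/4$ lies beyond that distance on one side. One of the points $q\pm\delta$ therefore has gain at least
$$\frac{M\delta}4=\frac{M^2}{32r}\ge\frac{rm_t^2}{128}\ge\frac{rWm_t}{256}>\frac{35}4m_t\zeta.$$
This is a contradiction. ∎

## Appendix D. Proof of Theorem 3

Summing a geometric series gives
$$w(\omega)=\Big|\sum_ib_i\,s(\omega-\theta_i)\Big|,\qquad s(y)=\frac{\sin\pi y}{N\sin(\pi y/N)},\qquad b_i=c_ie^{\pi\mathrm i\theta_i(N-1)/N}.$$
We use $\int_0^Ns^2=1$ and the bounds
$$\frac{|\sin\pi y|}{\pi|y|}\le|s(y)|\le\min\Big\{1,\frac2{|y|}\Big\},\qquad0<|y|\le3N/4.\tag{D.1}$$
All differences $\omega-\theta_i$ satisfy $|\omega-\theta_i|\le3N/4$. Put $f_i(\omega)=|c_i|\,|s(\omega-\theta_i)|$. Throughout, $C$ is sufficiently large.

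### D.1 Sufficiency without Thresholding

Apply Lemma 2 with $\mu_i$ of density $f_i$ on $[0,N]$. By (D.1),
$$G\le\sup_{0<h\le4N}4rKh\log(4N/h)\le8rKN.$$
The hypotheses imply $\log N\ge CrK$ and $\zeta/32\ge\sqrt N$. On $B(\theta_i,\zeta/32)$, the integral of $f_i$ is at least $(4/\pi^2)\log(\zeta/32)\ge(\log N)/5$. The other components contribute at most $(\zeta/16)\cdot K\cdot4r/\zeta=rK/4$ there. Hence $m\ge(\log N)/10$, and $m\zeta\ge CrKN/10>48G$.

### D.2 Sufficiency with Thresholding

Let $t=1/2$, and let $\theta_i$ be a frequency nearest to $\omega$. On each side of $\omega$, the other frequencies lie at distances at least $\zeta/2,3\zeta/2,\dots$. By (D.1),
$$|w(\omega)-f_i(\omega)|\le\eta:=16r\log K/\zeta\le1/8.$$
If $w(\omega)>1/2$, then $f_i(\omega)>3/8$. In that case $w(\omega)\le\frac43f_i(\omega)$, and $\omega$ lies in
$$Y_i=B(\theta_i,6|c_i|)\subset B(\theta_i,\zeta/32).$$
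Let $\mu_i$ be the restriction of $\mu$ to $Y_i$, so that $\mu=\sum_i\mu_i$.

On $B(\theta_i,1/2)$ we have $w\ge2/\pi-1/8>1/2$, so $m\ge1/2$. In the sum defining $G$, only a frequency nearest to $q$ can contribute, because the others have $|q-\theta_j|/4\ge\zeta/8>6r$. Markov's inequality and (D.1) give
$$G\le4\max_i\int|\omega-\theta_i|\,d\mu_i\le4\cdot12r\cdot\tfrac43\cdot2r=128r^2.$$
By Lemma 2, every $K$-median resolves the signal. By Lemma 1(a) and (c), $q_i$ is then a median of $\mu_i$.

To locate this median, compare $\mu_i$ with the measure $\nu_i$ of density $f_i\mathbf 1\{f_i>1/2\}$ on $Y_i$, which is symmetric about $\theta_i$. Let $X_i=\{\omega\in Y_i:|f_i(\omega)-1/2|\le\eta\}$. The two densities differ by at most $\eta$ outside $X_i$, and by at most $1$ on $X_i$.

We next bound the length of $X_i$. The product formula for the sine gives
$$|s(y)|=\frac{2^{N-1}}N\prod_{k=1}^{N-1}\Big|\sin\frac{\pi(y+k)}N\Big|.$$
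Every point is within distance $1$ of a zero of $s$. Hence, between consecutive zeros,
$$(\log|s|)''(y)=-\sum_{k=1}^{N-1}\frac{(\pi/N)^2}{\sin^2(\pi(y+k)/N)}\le-1.$$
On either side of the peak of a lobe, $\log f_i$ therefore changes by at least $h^2/2$ across any interval of length $h$. On $X_i$, $\log f_i$ takes values in an interval of length at most $6\eta$. So each lobe meets $X_i$ in length at most $2\sqrt{12\eta}$.

At most $12|c_i|+2$ lobes meet $Y_i$. It follows that the total variation norm satisfies $\|\mu_i-\nu_i\|=O(|c_i|\sqrt\eta)$. Put $u=|q_i-\theta_i|$. The median property and the symmetry of $\nu_i$ give
$$\frac4\pi|c_i|\min\{u,1/2\}\le\nu_i\big(B(\theta_i,u)\big)\le\|\mu_i-\nu_i\|.$$
Since $\eta\le16/C$ is small, $u=O(\sqrt\eta)$.

### D.3 Necessity

One construction proves both lower bounds. Let $g$ be an even integer with $\zeta\le g\le2\zeta$. Put $n=K-2$ and $S=rn\ge rK/3$. Choose even integers $\theta_1<\dots<\theta_K$ as follows:

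- $\theta_1$ and $\theta_2=\theta_1+g$ lie in $[N/4,N/3]$, with $b_1=b_2=1$;
- $\theta_3,\dots,\theta_K$ have spacing $g$ and lie in $[2N/3,3N/4]$, with $b_i=r$.

They fit because $Kg\le2N/C$. Suppose that a $K$-median of $w_t$ resolves this signal. We will contradict Lemma 1(b).

*A point with large gain.* For $8\le y\le N/4$, define
$$F(y)=\frac r\pi\sum_{j=0}^{n-1}\frac1{y+jg}.$$
On $(\theta_K,\theta_K+y]$, all terms $s(\omega-\theta_i)$ have numerator $\sin\pi\omega$ and positive denominators. Hence $w(\omega)\ge F(y)|\sin\pi\omega|$ there. If $F(y)\ge2t$, then $w_t\ge F(y)/2$ on two thirds of every unit subinterval.

All centroids other than $q_K$ lie to the left of $\theta_K$. So one of the points $\theta_K+y/4$ and $\theta_K+3y/4$ is at distance at least $y/4$ from all centroids. Call it $z$. Adding $z$ lowers distances by at least $y/8$ on $B(z,y/16)$, and this interval contains at least $y/16$ nonoverlapping unit intervals. Therefore
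$$\text{if } 8\le y\le N/4\text{ and } F(y)\ge2t,\text{ some point has gain at least } y^2F(y)/384.\tag{D.2}$$

*A bound on all gains.* By Lemma 1(b), every gain is at most $3\zeta\mu(V_1)$. The cell $V_1$ lies in $[0,N/3]$. There, by (D.1), $w\le f+6S/N$, where $f=f_1+f_2$ satisfies
$$f\le2,\qquad\int_0^Nf\le12\log N,\qquad\int_0^Nf^2\le4.$$

*Case 1: $t\le12S/N$.* Every gain is at most $36\zeta\log N+6\zeta S$. Take $y=N/200$. Then $ng\le y$, so $F(y)\ge S/(2\pi y)\ge2t$. By (D.2), some gain is at least $SN/(153600\pi)$.

We have $\zeta S\le SN/C$. Under the hypothesis of part (a), also $\zeta\log N\le3SN/C$. Under the hypothesis of part (b), $\zeta\le4S^2/C$ and $\zeta\le N$, so
$$\zeta\log N\le2S\sqrt{N/C}\,\log N\le2SN/\sqrt C.$$
Either way we have a contradiction for large $C$. This includes $t=0$, so part (a) is proved.

*Case 2: $t>12S/N$, under the hypothesis of part (b).* At points of $V_1$ with $w>t$, we have $f>t/2>6S/N$, and thus $w\le2f\le4f^2/t$. So $\mu(V_1)\le16/t$, and every gain is at most $48\zeta/t$. Moreover, $\mu(V_1)>0$ and $f\le2$ force $t<4$.

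At least one of $\zeta\le2r^2/C$ and $\zeta\le2r\log K/C$ holds. In each case we choose a number $\rho\le S$ and put $y=\rho/(2\pi t)$. The bounds on $t$ give $\rho/(8\pi)\le y\le N/4$.

- If $\zeta\le2r^2/C$, take $\rho=r$. Then $\rho^2\ge C\zeta/2\ge C^2/2$, so $y\ge8$. The first term of $F$ gives $F(y)\ge\rho/(\pi y)=2t$.
- Otherwise, take $\rho=r\sum_{j=1}^n1/j$. Then $\rho\ge\frac12r\log K\ge C\zeta/4$, so $y\ge g\ge8$. Since $yF(y)$ is nondecreasing, $F(y)\ge gF(g)/y=\rho/(\pi y)=2t$.

In both cases $\rho^2\ge C\zeta/4$. By (D.2), some point has gain at least
$$\frac{2ty^2}{384}=\frac{\rho^2}{768\pi^2t}\ge\frac{C\zeta}{3072\pi^2t}>\frac{48\zeta}t.$$
This contradiction completes the proof. ∎
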